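\documentclass[a4paper,12pt]{article}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{LPone}{Condition LP1*}
\newtheorem*{GPone}{Condition GP1*}
\newtheorem*{LPtwo}{Condition LP2*}
\newtheorem*{GPtwo}{Condition GP2*}
\newtheorem*{LPthree}{Condition LP3*}
\newtheorem*{GPthree}{Condition GP3*}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\dir}{\mathsf{Dir}}
\newcommand{\unif}{\mathsf{Unif}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\title{Necessary and sufficient global conditions for posterior concentration with data-driven priors}
\author{Claude}
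\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How strongly may a prior depend on the data before its posterior stops concentrating? Martin and Walker gave a sufficient condition: a bound on a moment of order $p>1$ of the prior density, supplemented by a regularization step when the complexity of the truth is unknown. We replace this condition, in both of their theorems, by a weaker one that is necessary and sufficient for the conclusion to hold for all likelihoods. We also obtain adaptive rates without regularization, again under a necessary and sufficient global condition, when the prior is well centered in each candidate model. The converses rest on an exact finite-sample formula for the worst-case posterior mass far from the truth. For iid models, the conditions need only be checked after part of the sample has been integrated out of the prior. This admits singular priors and removes logarithmic factors. In particular, a fractional posterior keeps its rate when the prior is tuned by nonsingular sample moments in an arbitrary measurable way, whereas tuning by the sample median can make it inconsistent.
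\end{abstract}

\section{Introduction}
\label{S:intro}

A prior built from the data can be placed where the likelihood is large. This makes the usual prior mass conditions easy to meet, even with conjugate priors in high dimensions. But a prior that follows the data too closely can also steer the posterior toward parameters that fit only the observed sample. A theory of empirical priors therefore needs a \emph{local} condition, saying that the prior finds good parameters, and a \emph{global} one, limiting its dependence on the data. This paper determines the weakest possible global condition.

One line of work treats priors with estimated hyperparameters. \citet{donnet} use transformations that carry one prior in the family to another, together with control of their effect on the likelihood. For hyperparameters chosen by marginal likelihood or its variational analogue, see \citet{rs}, \citet{zg} and \citet{ohn}. A second line centers the prior at an estimator of the parameter itself; Gaussian models are treated in \citet{mmw} and \citet{bn}. The general theory for such priors is due to \citet{mw}, hereafter MW. As far as we know, their two theorems are still the best available for arbitrary likelihoods.

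To describe them, let the data $X^n$, not necessarily independent, have distribution $\prob$ and density $p^n_{\theta^\star}$. A model is a family of densities $\{p_\theta^n:\theta\in\Theta_n\}$, which need not contain the truth. Write
\[
R_n(\theta)=\frac{p_\theta^n(X^n)}{p_{\theta^\star}^n(X^n)},\qquad
\rho_n(\theta)=\E R_n(\theta)^{1/2}=1-H^2(p_{\theta^\star}^n,p_\theta^n),
\]
where $H$ is the Hellinger distance. Fix a target rate $\eps_n$, and assume throughout that
\[
u=u_n=n\eps_n^2\to\infty .
\]
As in MW, a posterior $\Pi^n$ \emph{concentrates at rate} $\eps_n$ if, for some constant $M$,
\[
\E\,\Pi^n(A_{M\eps_n})\to0,\qquad A_{M\eps_n}=\{\theta:\rho_n(\theta)<e^{-M^2u}\}.
\]
In iid models, $A_{M\eps_n}$ contains $\{\theta:H(p_{\theta^\star},p_\theta)>M\eps_n\}$.

Call a data-dependent finite measure $\Gamma$ on $\Theta_n$ \emph{dominated} if it has a density $\pi$ with respect to a $\sigma$-finite measure $\nu$ that does not depend on the data. In that case put
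\[
\|\Gamma\|_p=\int\bigl[\E\{\pi(\theta)^p\}\bigr]^{1/p}\,\nu(d\theta),\qquad 1\le p<\infty .
\]
The value does not depend on the choice of $\nu$. For undominated $\Gamma$, set $\|\Gamma\|_1=\E\,\Gamma(\Theta_n)$ and $\|\Gamma\|_p=\infty$ for $p>1$. MW's global conditions, GP1 and GP2, both say that the empirical prior $\Pi_n$ satisfies
\begin{equation}
\label{eq:MW}
\|\Pi_n\|_p\lesssim e^{Ku}\quad\text{for some $p>1$ and some $K$}.
\end{equation}
Combined with local conditions, this gives concentration of the ordinary posterior when the complexity is known (their Theorem~1). When it is unknown, it gives concentration of a posterior regularized with a power $\alpha<1-1/p$ (their Theorem~2).

Our conditions look only at the \emph{excess} $(\Pi_n-Q_n)_+$ of the prior over a data-free measure $Q_n$ of total mass $e^{Ku}$. They lead to three improvements.
\begin{itemize}
\item Both of MW's theorems become equivalences (Theorems~\ref{thm:known} and~\ref{thm:reg}). The excess must be exponentially small in $\|\cdot\|_1$ for the first, and in $\|\cdot\|_{1/(1-\alpha)}$ for the second.
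\item Adaptation needs no regularization, and no moment above the first, if the local condition holds in every candidate model and the model weights decay fast enough. The global condition is again necessary and sufficient (Theorem~\ref{thm:unreg}).
\item In iid models, the conditions may be imposed on the conditional expectation of the prior given a subsample (Theorem~\ref{thm:iid}). The prior itself can then be arbitrarily tight, or undominated, in which case the left side of \eqref{eq:MW} is infinite.
\end{itemize}

Several ingredients come from earlier work. The H\"older step is MW's. The use of fractional powers of likelihoods and weights goes back to \citet{bc} and \citet{wh}. Up to a constant factor, $\log\|\Pi_n\|_p$ is the mutual information of \citet{sibson}, whose role in generalization bounds is studied by \citet{egi}. Our first-moment condition is a relative of the approximate max-information of \citet{dwork}. For related sufficient conditions see \citet{riva} and \citet{ka}. \citet{barron} characterized exponential posterior convergence for data-free priors in terms of tests. Our converse instead uses a minimax argument of the kind found in the Nikishin--Maurey factorization theory \citep{maurey}. Measuring information on subsamples appears in the expected generalization bounds of \citet{bzv} and \citet{negrea}.

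Section~\ref{S:main} states the conditions and theorems, and Section~\ref{S:proofs} proves them. Section~\ref{S:examples} gives three examples, with details in the Appendix. Section~\ref{S:discuss} notes what is left open.

\section{Global conditions and posterior concentration}
\label{S:main}

\subsection{Known complexity}

All spaces are standard Borel, and densities are finite and jointly measurable. An empirical prior is a Markov kernel from the sample space to $\Theta_n$. Whenever a posterior is undefined, we count it as giving mass one to $A_{M\eps_n}$.

The ordinary posterior is $\Pi^n(d\theta)=D_n^{-1}R_n(\theta)\,\Pi_n(d\theta)$, with $D_n=\int R_n\,d\Pi_n$. Let $\hat R_n=\sup_{\Theta_n}R_n$.

\begin{LPone}
For some $C>0$, $\prob(e^{-Cu}\le \hat R_n\le e^{Cu}D_n<\infty)\to1$.
\end{LPone}

This follows from MW's sieve and local conditions S1 and LP1, by their Remark~2 and Lemma~1. The change is in the global condition.

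\begin{GPone}
For every $C>0$ there are a constant $K>0$, events $G_n$ with $\prob(G_n)\to1$, and data-free measures $Q_n$ such that, for all large $n$,
\[
Q_n(\Theta_n)\le e^{Ku}\quad\text{and}\quad \|(1_{G_n}\Pi_n-Q_n)_+\|_1\le e^{-Cu}.
\]
\end{GPone}

Like \eqref{eq:MW}, this involves only $\prob$ and the prior, not the likelihood. To show that it is the weakest such condition, we fix $\prob$ and the prior and let the model vary. We assume that the sample space contains a $\prob$-null point that models may charge; one can always be added. We also allow the \emph{augmented prior}
\[
\Pi_n^{[a]}=\Pi_n+e^{-au}\delta_{\theta^\star},\qquad 0<a\le\infty,
\]
where $\theta^\star$ is an extra parameter point representing the truth. The original prior is the case $a=\infty$. Normalizing $\Pi_n^{[a]}$ would not change the posterior.

\begin{thm}
\label{thm:known}
Consider the following statements.
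\begin{itemize}
\item[\rm(i)] Condition GP1* holds.
\item[\rm(ii)] For every $a\in(0,\infty]$ and every sequence of models under which $\Pi_n^{[a]}$ satisfies LP1*, the posterior from $\Pi_n^{[a]}$ concentrates at rate $\eps_n$.
\end{itemize}
Then {\rm(i)} implies {\rm(ii)}. For dominated priors, the two are equivalent.
\end{thm}

\begin{proof}
Deferred to Section~\ref{S:proofs}.
\end{proof}

\begin{remark}
\label{re:weakest}
By Lemma~\ref{lem:moment} below, \eqref{eq:MW} implies GP1*, so MW's Theorem~1 follows. (For their version with bounded $n\eps_n^2$, apply ours to a slightly larger rate.) The models used to prove the converse satisfy MW's own S1 and LP1. Hence any condition on $(\prob,\Pi_n)$ that can replace GP1 in their theorem, and that survives the addition of a data-free atom as GP1 does, must imply GP1*.
\end{remark}

\subsection{Unknown complexity}

Now let $\Theta_n$ be a disjoint union of sieves $\Theta_{n,S}$, indexed by a finite set $\cS_n$. Let $\Pi_n=\sum_S w_n(S)\Pi_{n,S}$, with data-free weights $w_n$ and empirical priors $\Pi_{n,S}$ on the sieves. Put
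\[
\hat R_{n,S}=\sup_{\Theta_{n,S}}R_n,\qquad D_{n,S}=\int R_n\,d\Pi_{n,S}.
\]
For $\alpha\in(0,1)$, MW's two regularized posteriors are the normalizations of
\[
R_n(\theta)^\alpha\,\Pi_n(d\theta)\quad\text{(Type 1)},\qquad
\sum_S w_n(S)\,\hat R_{n,S}^{\alpha-1}R_n(\theta)\,\Pi_{n,S}(d\theta)\quad\text{(Type 2)}.
\]
In each case $D_n$ denotes the total mass before normalization.

\begin{LPtwo}
For some $C>0$, $\prob(D_n\ge e^{-Cu})\to1$.
\end{LPtwo}

\begin{GPtwo}
For a specified exponent $p>1$, Condition GP1* holds with $\|\cdot\|_p$ in place of $\|\cdot\|_1$.
\end{GPtwo}

MW derive LP2* from their S2 and LP2 in the proof of their Theorem~2.

\begin{thm}
\label{thm:reg}
Let $\alpha\in(0,1)$ and $p=1/(1-\alpha)$. Consider the following statements.
\begin{itemize}
\item[\rm(i)] Condition GP2* holds with exponent $p$.
\item[\rm(ii)] For every $a\in(0,\infty]$ and every sequence of models under which $\Pi_n^{[a]}$ satisfies LP2*, the Type~1 posterior from $\Pi_n^{[a]}$ concentrates at rate $\eps_n$.
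\end{itemize}
Then {\rm(i)} implies {\rm(ii)}, and also its analogue for Type~2. For dominated priors, {\rm(i)} and {\rm(ii)} are equivalent.

Moreover, if $\Pi_n$ is dominated, then for every $n$ and all $w,r>0$ the Type~1 posterior from $\Pi_n+w\delta_{\theta^\star}$ satisfies
\begin{multline}
\label{eq:exact}
\sup_{\text{\rm models}}\E\,\Pi^n\bigl\{\theta:\E R_n(\theta)^\alpha\le e^{-r}\bigr\}\\
=\inf_{g,Q}\Bigl[\E(1-g)^2+\frac{\|(g^2\Pi_n-Q)_+\|_p+e^{-r}Q(\Theta_n)}{w}\Bigr],
\end{multline}
where $g$ ranges over $[0,1]$-valued statistics and $Q$ over finite data-free measures.
\end{thm}

\begin{proof}
Deferred to Section~\ref{S:proofs}.
\end{proof}

By Lemma~\ref{lem:moment}, \eqref{eq:MW} implies GP2* with every smaller exponent. This recovers MW's Theorem~2 for its whole range of $\alpha$. The optimality statement in Remark~\ref{re:weakest} applies here too.

\begin{remark}
\label{re:critical}
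One cannot simply take $\alpha=1-1/p$ under \eqref{eq:MW}, even for iid models. The following example is in the spirit of \citet{barron}. Let $\eps_n\to0$, let the truth be $\unif(0,1)$, and put $J=\lceil u\rceil2^n$. For $j\le J$, let $p_j$ be twice the indicator that the $j$th binary digit is one. With probability at least $1-e^{-u}$, some $p_j$ has likelihood ratio $2^n$. Let $\hat\jmath$ be the first such index, or $1$ if there is none. Give weight $J^{-\alpha}$ to $\delta_{\hat\jmath}$, weight $e^{-u}$ to the truth, and the rest to a fixed wrong density. H\"older's inequality gives $\sum_j\prob(\hat\jmath=j)^{1/p}\le J^\alpha$, so $\|\Pi_n\|_p\le2$. Yet the posterior odds of $\hat\jmath$ against the truth are $\lceil u\rceil^{-\alpha}e^u\to\infty$.
\end{remark}

We now drop the regularization. Let $c_S=c_{n,S}\ge0$ be data-free complexities with $\sum_Se^{-c_S}=O(1)$, and write $u_S=u+c_S$. Consider the ordinary posterior
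\begin{equation}
\label{eq:ordinary}
\Pi^n(d\theta)\propto\sum_{S\in\cS_n}e^{-Bc_S}R_n(\theta)\,\Pi_{n,S}(d\theta).
\end{equation}
In this setting, augmenting the prior means adding the sieve $\{\theta^\star\}$ with complexity $au$. Nothing is added when $a=\infty$.

\begin{LPthree}
For a specified $C>0$, with probability tending to one, $\hat R_{n,S}\le e^{Cu_S}D_{n,S}<\infty$ for all $S$, and $\hat R_{n,S}\ge e^{-Cu}$ for some $S$ with $c_S\le Cu$.
\end{LPthree}

\begin{GPthree}
For every $C>0$ there are a constant $K=K(C)>0$, events $G_n$ with $\prob(G_n)\to1$, and data-free measures $Q_{n,S}$ such that, for all large $n$ and all $S$,
\[
Q_{n,S}(\Theta_{n,S})\le e^{Ku_S}\quad\text{and}\quad\|(1_{G_n}\Pi_{n,S}-Q_{n,S})_+\|_1\le e^{-Cu_S}.
\]
\end{GPthree}

\begin{thm}
\label{thm:unreg}
Consider the following statements.
\begin{itemize}
\item[\rm(i)] Condition GP3* holds.
\item[\rm(ii)] For every $C>0$ there is $B\ge1$ such that, for every $a\in(0,\infty]$ and every sequence of models under which the augmented prior satisfies LP3* with constant $C$, its posterior \eqref{eq:ordinary} concentrates at rate $\eps_n$.
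\end{itemize}
Then {\rm(i)} implies {\rm(ii)}, with any $B\ge2\{C+K(C+1)+1\}$, where $K(\cdot)$ is the function in GP3*. For dominated priors, the two are equivalent.
\end{thm}

\begin{proof}
Deferred to Section~\ref{S:proofs}.
\end{proof}

\begin{remark}
Let $|S|$ be the dimension of $\Theta_{n,S}$ and take $c_S=|S|-\log w_n(S)$. MW's GP2 gives $\|\Pi_{n,S}\|_p\lesssim e^{Ku+c_S}$, which implies GP3* by Lemma~\ref{lem:moment}. So, once their local condition holds in every sieve, the regularization can be replaced by a data-free change of weights.

A local condition in the best sieve alone would not do. In Remark~\ref{re:critical}, put the uniform prior on $\{p_1,\dots,p_J\}$, with complexity zero, and give the truth complexity $u$. This prior is data-free, so GP3* holds. But the first sieve has $D_{n,S}\ge1/\lceil u\rceil$ with probability tending to one, and the posterior is inconsistent for every $B>0$.
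\end{remark}

\subsection{Independent and identically distributed data}

The converses above range over all likelihoods, as MW's theorems do. If the data and the models are iid, the product structure allows a further weakening.

A \emph{$\gamma$-cover} is a collection $I_1,\dots,I_k\subseteq\{1,\dots,n\}$ such that every index lies in exactly $\gamma k$ of the sets and $|I_j|\ge\eta n$ for all $j$. The positive constants $k,\gamma,\eta$ do not depend on $n$. For example, two halves of the sample form a $\frac12$-cover, and the complements of $k\ge2$ nearly equal folds form a $(1-1/k)$-cover.

For a data-dependent measure $\Gamma$, let $\Gamma^{(j)}=\E(\Gamma\mid X_i,\,i\in I_j)$, obtained by integrating out the other observations. The \emph{subsample version} of a global condition replaces $1_{G_n}\Pi_n$ by $(1_{G_n}\Pi_n)^{(j)}$, or $1_{G_n}\Pi_{n,S}$ by $(1_{G_n}\Pi_{n,S})^{(j)}$, and requires the bound for each $j$. By Jensen's inequality it is implied by the original version with the same exponent.

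\begin{thm}
\label{thm:iid}
For iid data and iid models, fix a $\gamma$-cover. The sufficiency statements in Theorems~\ref{thm:known}--\ref{thm:unreg} hold under the subsample versions of the global conditions, with two changes. In Theorem~\ref{thm:reg}, take $\alpha<\gamma$ and $p=\gamma/(\gamma-\alpha)$. In Theorem~\ref{thm:unreg}, divide the lower bound on $B$ by $\gamma$.
\end{thm}

\begin{proof}
Deferred to Section~\ref{S:proofs}.
\end{proof}

The prior and the likelihood still use all the data; subsamples enter only the hypotheses. The gain is that sampling variation in the omitted observations spreads the prior out, even if the prior is a point mass.

\section{Proofs}
\label{S:proofs}

We mostly suppress the index $n$. Since $\E R(\theta)\le1$, H\"older's inequality gives
\begin{equation}
\label{eq:renyi}
\rho(\theta)^2\le\E R(\theta)^t\le\rho(\theta)^{2\min(t,1-t)},\qquad 0<t<1,
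\end{equation}
and the first inequality also holds at $t=1$. Let $q$ be the conjugate of $p$. Suppose $F=F(X^n,\theta)\ge0$ has $\|F(\cdot,\theta)\|_{L^q(\prob)}\le1$ for every $\theta$; when $q=\infty$ we take this to mean $F\le1$ everywhere. From $\Gamma\le Q+(\Gamma-Q)_+$ and H\"older's inequality,
\begin{equation}
\label{eq:holder}
\E\int F\,d\Gamma\le\int\E F(X^n,\theta)\,Q(d\theta)+\|(\Gamma-Q)_+\|_p .
\end{equation}

\subsection{Proof of sufficiency in Theorems~\ref{thm:known}--\ref{thm:iid}}

We first relate moments to excesses.

\begin{lem}
\label{lem:moment}
Let $1\le p<s$ and $\|\Gamma\|_s\le e^{h}$. For every $v>0$ there is a data-free $Q$ with
\[
\log Q(\Theta)\le\frac{sh+pv}{s-p}\quad\text{and}\quad\|(\Gamma-Q)_+\|_p\le e^{-v}.
\]
\end{lem}

\begin{proof}
Put $m(\theta)=\|\pi(\theta)\|_{L^s(\prob)}$ and $dQ=\lambda m\,d\nu$. Where $0<m<\infty$, we have $(\pi-\lambda m)_+^p\le\pi^s(\lambda m)^{p-s}$. Hence $\|(\Gamma-Q)_+\|_p\le\lambda^{1-s/p}e^h$, while $Q(\Theta)\le\lambda e^h$. Take $\log\lambda=p(h+v)/(s-p)$.
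\end{proof}

We prove the sufficiency statements for a general cover. Theorems~\ref{thm:known}--\ref{thm:unreg} use the trivial cover $k=\gamma=\eta=1$, for which no independence is needed. Let $R_j(\theta)$ be the likelihood ratio of the observations in $I_j$. Then $\prod_jR_j=R^{\gamma k}$ and $\E R_j^{1/2}=\rho^{|I_j|/n}$. With the arithmetic--geometric mean inequality, this gives
\begin{equation}
\label{eq:cover}
R^{\gamma t}\le\frac1k\sum_{j=1}^kR_j^{\,t}\quad(t>0),\qquad \E R_j\le1,\qquad \E R_j^{1/2}\le\rho^{\eta}.
\end{equation}
Also, by Fubini's theorem, $\E\int\Psi\,d\Gamma=\E\int\Psi\,d\Gamma^{(j)}$ whenever $\Psi\ge0$ depends only on $\theta$ and the observations in $I_j$. Augmentation preserves the global conditions, since the data-free atom can be included in $Q$. We therefore drop $a$ from the notation.

\begin{proof}[Proof for the regularized posteriors]
Since $\hat R_S^{\alpha-1}R\le R^\alpha$ on $\Theta_S$, the unnormalized mass of $A_{M\eps_n}$ is, for both types, at most
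\[
N=\int_{A_{M\eps_n}}R^\alpha\,d\Pi .
\]
Let $C$ be the constant in LP2*, and take $K,G,Q$ from GP2* at level $C+1$. Put $\beta=\alpha/\gamma\in(0,1)$. The conjugate of $p$ is $q=1/\beta$, so $\|R_j^\beta\|_{L^q}\le1$. By \eqref{eq:cover}, \eqref{eq:holder} and \eqref{eq:renyi},
\begin{align*}
\E(1_GN)&\le\frac1k\sum_j\E\int_{A_{M\eps_n}}R_j^\beta\,d(1_G\Pi)^{(j)}\\
&\le e^{Ku-2\eta\min(\beta,1-\beta)M^2u}+e^{-(C+1)u}.
\end{align*}
The same calculation over all of $\Theta$ shows that $D_n<\infty$ almost surely on $G$. For large $M$, the last display is at most $2e^{-(C+1)u}$. Therefore
\[
\E\,\Pi^n(A_{M\eps_n})\le\prob(G^c)+\prob(D_n<e^{-Cu})+2e^{-u}\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof for the ordinary posteriors]
Known complexity is the case of one sieve with $c_S=0$, so we treat \eqref{eq:ordinary}. Let $\Omega$ be the event in LP3*, with constant $C$. Take $K,G,Q_S$ from GP3* at level $C+1$, and put $t=\gamma/2$.

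Write $\Gamma_{S,j}=(1_G\Pi_S)^{(j)}$. Let $\chi_{S,j}\in[0,1]$ be a density of $\Gamma_{S,j}\wedge Q_S$ with respect to $\Gamma_{S,j}$, jointly measurable in $\theta$ and the observations in $I_j$. Then
\[
\chi_{S,j}\Gamma_{S,j}\le Q_S,\qquad(1-\chi_{S,j})\Gamma_{S,j}=(\Gamma_{S,j}-Q_S)_+ .
\]
Set $\chi_S=\min_j\chi_{S,j}$. Using $1-\chi_S\le\sum_j(1-\chi_{S,j})$ for the first bound below and \eqref{eq:cover} for the second,
\begin{equation}
\label{eq:two}
\E\,1_G\!\int(1-\chi_S)\,d\Pi_S\le ke^{-(C+1)u_S},\qquad
\E\,1_G\!\int_{A_{M\eps_n}}\!R^t\chi_S\,d\Pi_S\le e^{Ku_S-\eta M^2u}.
\end{equation}

On $\Omega$, the normalizing constant $D=\sum_Se^{-Bc_S}D_S$ is finite. The sieve singled out in LP3* shows that $D\ge e^{-C_1u}$, with $C_1=C(B+C+2)$. On $\Theta_S$, the posterior has density $z_S=e^{-Bc_S}R/D$ with respect to $\Pi_S$, and LP3* gives $z_S\le e^{Cu_S}$. Consequently
\[
z_S\le e^{Cu_S}z_S^{\,t}\le e^{Cu_S-tBc_S+tC_1u}R^t .
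\]
Split the posterior according to $1=(1-\chi_S)+\chi_S$. Use the first bound on $z_S$ in the first part and the second bound in the other. By \eqref{eq:two},
\[
\E\{1_{\Omega\cap G}\,\Pi^n(A_{M\eps_n})\}\le k\sum_Se^{-u_S}
+e^{(tC_1+C+K-\eta M^2)u}\sum_Se^{(C+K-tB)c_S}.
\]
The first sum is $O(e^{-u})$. The second is $O(1)$ because $tB\ge C+K+1$. So the right side tends to zero for large $M$, and $\prob(\Omega\cap G)\to1$.
\end{proof}

\subsection{Proof of necessity in Theorems~\ref{thm:known}--\ref{thm:unreg}}

Concentration is a statement in probability, and each model has its own exceptional event. The difficulty is to find one event and one data-free measure that serve all models at once. The next lemma does this.

\begin{lem}
\label{lem:dual}
Let $1\le p<\infty$. Let $\Gamma$ be dominated, with bounded total mass, and let $b:\Theta\to(0,\infty)$ be measurable with finitely many values. Let $\cF$ be the set of finite measurable $F\ge0$ such that $\|F(\cdot,\theta)\|_{L^q}\le1$ and $\E F(X^n,\theta)\le b(\theta)$ for all $\theta$. With $N_F=\int F\,d\Gamma$ and $\infty/\infty=1$,
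\[
\delta:=\sup_{F\in\cF}\E\frac{N_F}{1+N_F}
=\inf_{g,Q}\Bigl[\E(1-g)^2+\|(g^2\Gamma-Q)_+\|_p+\int b\,dQ\Bigr],
\]
where $g$ and $Q$ are as in \eqref{eq:exact}. Furthermore, there are an event $G$ and a data-free $Q'$ with
\begin{equation}
\label{eq:extract}
\prob(G^c)+\|(1_G\Gamma-Q')_+\|_p+\int b\,dQ'\le4\delta .
\end{equation}
\end{lem}

\begin{proof}
For $y\in[0,\infty]$,
\[
\frac y{1+y}=\min_{0\le g\le1}\{(1-g)^2+g^2y\}.
\]
Together with \eqref{eq:holder}, applied to $g^2\Gamma$, this shows that $\delta$ is at most the infimum.

For the reverse inequality we use the minimax theorem of \citet{fan}: if a real function is convex and lower semicontinuous on a compact convex set in its first argument, and concave on a convex set in its second, then $\min\sup=\sup\min$. Let $\cF_0$ consist of the bounded members of $\cF$. The function $\E\{(1-g)^2+g^2N_F\}$ is affine in $F\in\cF_0$. It is convex and $L^2$-continuous in $g$, hence weakly lower semicontinuous on the weakly compact set $\{0\le g\le1\}\subset L^2(\prob)$. So there is a single $g$ with
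\begin{equation}
\label{eq:fan}
\E(1-g)^2+\sup_{F\in\cF_0}\E(g^2N_F)\le\delta .
\end{equation}

Put $\xi_\theta=g^2\pi(\theta)$, which is integrable for $\nu$-almost all $\theta$. For $y\ge0$ define
\[
h_\theta(y)=\sup\{\E(f\xi_\theta):f\ge0\text{ bounded},\ \|f\|_{L^q}\le1,\ \E f\le y\}.
\]
For each $y$, the admissible $f$ have a countable subset that is dense in $L^1(\prob)$. By Fatou's lemma along almost surely convergent subsequences, this subset gives the same supremum for every $\theta$. Thus $h_\theta(y)$ is measurable in $\theta$. Choosing, for each $\theta$, the best of the first $m$ members of the subset for $y=b(\theta)$ defines an element of $\cF_0$. Letting $m\to\infty$ in \eqref{eq:fan}, monotone convergence gives
\begin{equation}
\label{eq:h}
\E(1-g)^2+\int h_\theta\{b(\theta)\}\,\nu(d\theta)\le\delta .
\end{equation}

For almost all $\theta$, then, $h_\theta$ is finite at $b(\theta)$, and hence everywhere by scaling. It is concave and nondecreasing. Let $\lambda(\theta)\ge0$ be its right derivative at $b(\theta)$, a measurable function of $\theta$. For every bounded $f\ge0$ with $\|f\|_{L^q}\le1$,
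\[
\E\{f(\xi_\theta-\lambda)\}\le h_\theta(\E f)-\lambda\,\E f\le h_\theta(b)-\lambda b .
\]
The supremum of the left side over $f$ is $\|(\xi_\theta-\lambda)_+\|_{L^p}$. Take $dQ=\lambda\,d\nu$ and integrate. By \eqref{eq:h},
\[
\E(1-g)^2+\|(g^2\Gamma-Q)_+\|_p+\int b\,dQ\le\delta ,
\]
which proves the identity. Finally, let $G=\{g\ge\frac12\}$ and $Q'=4Q$. Then $1_{G^c}\le4(1-g)^2$ and $1_G\le4g^2$, which gives \eqref{eq:extract}.
\end{proof}

Any finite measurable $R\ge0$ with $\E R(\theta)\le1$ for all $\theta$ is the likelihood ratio of a model: put the missing mass $1-\E R(\theta)$ at the $\prob$-null point.

\begin{proof}[Proof of \eqref{eq:exact}]
Apply Lemma~\ref{lem:dual} with $\Gamma=\Pi_n/w$, $b\equiv e^{-r}$ and $q=1/\alpha$. Given a model, let $A=\{\theta:\E R(\theta)^\alpha\le e^{-r}\}$. Then $F=R^\alpha1_A$ belongs to $\cF$, and $\Pi^n(A)\le N_F/(1+N_F)$. Conversely, every $F\in\cF$ defines a model with $R=F^{1/\alpha}$. For that model $A=\Theta_n$, and equality holds.
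\end{proof}

\begin{proof}[Proof of necessity in Theorems~\ref{thm:known} and~\ref{thm:reg}]
For Theorem~\ref{thm:known}, set $\alpha=1$, $p=1$ and $q=\infty$. Fix $C>0$. For each positive integer $K$, let $\delta_{n,K}$ be the value in Lemma~\ref{lem:dual} for $\Gamma=e^{Cu}\Pi_n$ and $b\equiv e^{-Ku}$.

Given $F\in\cF$, consider the model $R=F^{1/\alpha}$ and the prior $\Pi_n^{[C]}$. Then $D_n\ge e^{-Cu}$. In the case of Theorem~\ref{thm:known}, $R\le1$, so $\theta^\star$ maximizes the likelihood and $\hat R_n=1$. Thus the relevant local condition holds with probability one. By \eqref{eq:renyi}, $\rho^2\le e^{-Ku}$ on $\Theta_n$. Hence, whenever $K>2M^2$,
\[
\Pi^n(A_{M\eps_n})=\frac{N_F}{1+N_F}.
\]

We claim that $\delta_{n,K}\to0$ for some $K$. Otherwise, choose disjoint infinite sets of sample sizes, one for each $K$, along which $\delta_{n,K}$ is bounded away from zero. On the $K$th set use an $F$ that attains at least $\delta_{n,K}/2$, and use $F=0$ for all remaining $n$. This gives one sequence of models for which no $M$ works, contradicting (ii).

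For the $K$ just found, take $G$ and $Q'$ from \eqref{eq:extract} and put $Q_n=e^{-Cu}Q'$. Then $\prob(G)\to1$, and both required bounds hold as soon as $4\delta_{n,K}\le1$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:unreg}]
Fix $C_0>0$. Put $C=C_0+1$ and take $B\ge1$ from (ii). For integers $K\ge B+C$, let $\delta_{n,K}$ be the value in Lemma~\ref{lem:dual} for
\[
p=1,\qquad\Gamma=\sum_Se^{C_0u_S}\Pi_S,\qquad b=e^{-Ku_S}\text{ on }\Theta_S .
\]
Given $F\in\cF$, let $J_S$ be the indicator of the event $\int F\,d\Pi_S\ge e^{-Cu_S}$, and define
\[
R=e^{(B+C)c_S}J_SF\quad\text{on }\Theta_S .
\]
Then $\E R\le e^{-Ku}$. So this is a model, and $\Theta_n\subseteq A_{M\eps_n}$ whenever $K>2M^2$. Since $F\le1$, we have $\hat R_S\le e^{Cu_S}D_S$ for every $S$; both sides vanish when $J_S=0$. After augmentation with $a=C$, Condition LP3* therefore holds with probability one.

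If some $J_S=1$, that sieve has unnormalized posterior mass
\[
e^{-Bc_S}D_S\ge e^{-Cu}\ge e^{-BCu},
\]
and the last quantity is the mass at $\theta^\star$. So $\Pi^n(\Theta_n)\ge\frac12$. If every $J_S=0$, then $N_F\le\sum_Se^{-u_S}=O(e^{-u})$. Hence, uniformly in $F$ and $K$,
\[
\E\frac{N_F}{1+N_F}\le2\,\E\,\Pi^n(\Theta_n)+O(e^{-u}).
\]
The subsequence argument of the previous proof now gives a $K$ with $\delta_{n,K}\to0$. Take $G$ and $Q'$ from \eqref{eq:extract}, and let $Q_{n,S}$ be $e^{-C_0u_S}$ times the restriction of $Q'$ to $\Theta_S$. These satisfy GP3* at level $C_0$.
\end{proof}

\section{Examples}
\label{S:examples}

\subsection{Normal priors with arbitrary centers}

Let $\Theta_{n,S}=\RR^{|S|}$ with $|S|\le c_S$, and let $\Pi_{n,S}=\nm(\hat\theta_S,\hat\Sigma_S)$ for any statistics $\hat\theta_S$ and $\hat\Sigma_S$. Checking \eqref{eq:MW} requires control of the tails of their sampling distributions. Bounds in probability are enough for GP3*.

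\begin{prop}
\label{prop:normal}
Suppose there are a constant $b\ge1$, nonrandom vectors $\theta_S$ and nonrandom positive definite matrices $\Sigma_S$, the last two possibly depending on $n$, such that with probability tending to one, for all $S$,
\[
b^{-1}\Sigma_S\preceq\hat\Sigma_S\preceq b\,\Sigma_S,\qquad\|\Sigma_S^{-1/2}(\hat\theta_S-\theta_S)\|^2\le b\,u_S .
\]
Then GP3* holds, with $K$ depending only on $b$.
\end{prop}

\begin{proof}
Given in the Appendix.
\end{proof}

For instance, let $X\sim\nm_n(\theta^\star,I)$, where $\theta^\star$ has $s\ge1$ nonzero entries, and use MW's priors $\nm(X_S,\tau^{-1}I)$ with fixed $\tau>0$. Take $c_S=|S|+\log\binom n{|S|}$ and $u=s\log(en/s)$. Chernoff's bound gives $\prob(\|X_S-\theta^\star_S\|^2>6u_S)\le e^{-u_S}$, so the proposition applies. We have $D_{n,S}/\hat R_{n,S}=\{\tau/(1+\tau)\}^{|S|/2}$, and the true support has $c_S\le2u$ and $\hat R_{n,S}\ge1$. So LP3* holds. For large $B$, Theorem~\ref{thm:unreg} gives the minimax squared error rate $s\log(en/s)$ without regularization. This recovers from the general theory a conclusion of the type that \citet{bn} obtain by calculations specific to the sequence model.

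\subsection{Adaptive histograms}

Let $X_1,\dots,X_n$ be iid from a density $p^\star$ on $[0,1]$. For $S=1,\dots,n$, let $\Theta_{n,S}$ be the histograms with $S$ equal bins, and let $\hat\theta_1,\dots,\hat\theta_S$ be the observed bin proportions. We use MW's prior
\[
\Pi_{n,S}=\dir(1+c\hat\theta_1,\dots,1+c\hat\theta_S),
\]
allowing any nonrandom $c\in[n,\infty]$. The value $c=\infty$ means a point mass at $\hat\theta$.

\begin{prop}
\label{prop:hist}
There is an absolute constant $B_0$ with the following property. Let $w_n(S)\propto e^{-BS}$ with $B\ge B_0$. If $\sqrt{p^\star}$ is H\"older continuous of order $\beta\in(0,1]$, then the ordinary posterior concentrates at rate $n^{-\beta/(2\beta+1)}$.
\end{prop}

\begin{proof}
Given in the Appendix.
\end{proof}

MW's Proposition~2 gives the rate $(n/\log n)^{-\beta/(2\beta+1)}$, for known $\beta$ and densities bounded away from zero. Proposition~\ref{prop:hist} removes the logarithm and both restrictions. Rates without logarithms are familiar for penalized estimators \citep{bbm}. Here the rate follows for the posterior, however tight the prior, from an elementary bound on the distribution of the bin counts.

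\subsection{Priors tuned by sample moments}

Let the data be iid from $p^\star$, and consider any iid model $\{p_\theta\}$. Let $\{\Pi_{n,t}:t\in\RR^d\}$ be any measurable family of priors, with $d$ fixed, and use the plug-in prior $\Pi_{n,T}$, where
\[
T=\frac1n\sum_{i=1}^n\phi(X_i).
\]
A common case is a Dirichlet process mixture whose base measure is tuned by the sample mean and variance. Distinct members of the family may be mutually singular, so \eqref{eq:MW} can fail at every rate. Put
\[
\mathcal B_n=\Bigl\{\theta:\int p^\star\log\frac{p^\star}{p_\theta}\le\eps_n^2,\ \int p^\star\log^2\frac{p^\star}{p_\theta}\le\eps_n^2\Bigr\}.
\]

\begin{prop}
\label{prop:plugin}
Suppose $\phi(X_1)$ has mean $m$ and a finite second moment, and that the law of $\phi(X_1)+\dots+\phi(X_l)$ has a nonzero absolutely continuous part for some $l$. If, for some $C>0$ and all large $n$,
\[
\inf_{\|t-m\|\le\eps_n}\Pi_{n,t}(\mathcal B_n)\ge e^{-Cn\eps_n^2},
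\]
then the Type~1 posterior from $\Pi_{n,T}$ concentrates at rate $\eps_n$, for every $\alpha\in(0,1)$.
\end{prop}

\begin{proof}
Given in the Appendix.
\end{proof}

The assumptions on $\phi$ hold for $\phi(x)=(x,x^2)$ whenever $p^\star$ is a Lebesgue density on $\RR$ with a finite fourth moment. So prior mass alone determines a rate, just as it does for fractional posteriors with data-free priors \citep{bpy}. No continuity in $t$ is needed, nor any transformation between the priors. \citet{donnet} do require such transformations, but they treat $\alpha=1$ and general statistics.

\begin{remark}
The proposition is false for the sample median. Let $p^\star=\unif(0,1)$, let $n$ be odd, and let $\Pi_{n,t}$ give mass $\frac12$ to each of
\[
p^\star\quad\text{and}\quad p_t=\tfrac12p^\star+\tfrac12\unif(t-4^{-n},t+4^{-n}).
\]
If $T$ is the median, one observation falls in the spike, so $p_T$ has likelihood ratio at least $2^{n-1}$. Since $H(p^\star,p_T)$ stays away from zero, the posterior is inconsistent for every $\alpha>0$. If $T$ is the mean, Proposition~\ref{prop:plugin} applies to this same family.
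\end{remark}

\section{Conclusion}
\label{S:discuss}

Given the local conditions, a dominated empirical prior yields concentration for all likelihoods exactly when it is close to lying below a data-free measure of mass $e^{Kn\eps_n^2}$. The appropriate sense of closeness depends on the posterior. A first moment is enough when the prior is well centered in every sieve, and no regularization is then needed. For a likelihood raised to the power $\alpha$, with only a lower bound on the normalizing constant, the exponent is $1/(1-\alpha)$.

The converses concern the class of all likelihoods. Smaller classes can tolerate more, as Theorem~\ref{thm:iid} shows, and we have not found a necessary and sufficient condition for the class of iid models. We have also not optimized the constant $B$ in Theorem~\ref{thm:unreg}.

\appendix
\section{Details for the examples}

\subsection{Proof of Proposition~\ref{prop:normal}}

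Let $G_n$ be the event in the statement. After a nonrandom affine change of variables, assume $\theta_S=0$ and $\Sigma_S=I$. Since $\|\theta-\hat\theta_S\|^2\ge\frac12\|\theta\|^2-\|\hat\theta_S\|^2$, the prior density on $G_n$ is at most
\[
\Bigl(\frac b{2\pi}\Bigr)^{|S|/2}\exp\Bigl(\frac{u_S}2-\frac{\|\theta\|^2}{4b}\Bigr).
\]
Let $Q_{n,S}$ have this density. The excess is zero. The total mass is $(2b^2)^{|S|/2}e^{u_S/2}$, which is at most $e^{Ku_S}$ because $|S|\le u_S$.

\subsection{Proof of Proposition~\ref{prop:hist}}

Let $\Lambda$ be the H\"older constant of $\sqrt{p^\star}$. Take $c_S=S$ and $u=(2+36\Lambda^2)n^{1/(2\beta+1)}$. We first verify LP3* with $C=2$.

For finite $c$, the prior density is proportional to $L^\kappa$, where $L$ is the multinomial likelihood and $\kappa=c/n\ge1$. Put $\lambda=\kappa/(1+\kappa)\ge\frac12$. Log-concavity gives
\[
L\{(1-\lambda)\hat\theta+\lambda\theta\}^{1+\kappa}\ge L(\hat\theta)L(\theta)^\kappa .
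\]
Integrating over the simplex and changing variables, $\int L^{1+\kappa}\ge\lambda^{S-1}L(\hat\theta)\int L^\kappa$. So $D_{n,S}\ge2^{-S}\hat R_{n,S}$. This is trivially true for $c=\infty$ as well.

Now let $S=\lceil n^{1/(2\beta+1)}\rceil\le u$ and $\delta=\Lambda S^{-\beta}$, with $n$ so large that $\delta\le1$. Let $g$ equal the supremum of $\sqrt{p^\star}$ on each bin, and consider the histogram $f=g^2/\int g^2$. Since $0\le g-\sqrt{p^\star}\le\delta$, we have $p^\star\le(1+\delta)^2f$ and $\|\sqrt{p^\star}-\sqrt f\|_{L^2}\le2\delta$. Hence
\[
\int\frac{(p^\star-f)^2}f\le(2+\delta)^2\,4\delta^2\le36\delta^2 .
\]
It follows that $\E R_n(f)^{-1}\le e^{36n\delta^2}\le e^u$. By Markov's inequality, $\prob(\hat R_{n,S}<e^{-2u})\le e^{-u}$. This proves LP3*.

For the global condition, use the cover by two halves and let $G_n$ be the whole sample space. Fix any $S$. Let $a_1,\dots,a_S$ be the true bin probabilities and $T$ the vector of counts. The prior depends on the data only through $T$; write it as $\Pi_{S,T}$. Then
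\[
\Pi_{n,S}^{(j)}=\sum_t\pi_t\,\Pi_{S,t},\qquad\pi_t=\prob(T=t\mid X_i,\,i\in I_j).
\]
We have $\E\pi_t=\prob(T=t)$. Also $\pi_t\le\zeta$, where $\zeta$ is the largest point probability of the counts of the $n'\ge n/3$ omitted observations. By the triangle inequality,
\[
\|\Pi_{n,S}^{(j)}\|_2\le\sum_t(\E\pi_t^2)^{1/2}\le\zeta^{1/2}\sum_t\prob(T=t)^{1/2}.
\]

Let $f_\mu$ be the Poisson mass function with mean $\mu$. Since $f_N(N)\ge1/(e\sqrt N)$, a multinomial mass function with $N$ trials is at most $e\sqrt N\prod_lf_{Na_l}(t_l)$. For an absolute constant $C_2$,
\[
\max_tf_\mu(t)\le C_2(1+\mu)^{-1/2},\qquad\sum_tf_\mu(t)^{1/2}\le C_2(1+\mu)^{1/4}.
\]
The first bound follows from Stirling's formula. The second follows from the Cauchy--Schwarz inequality with weights $1+(t-\mu)^2/(1+\mu)$. Therefore
\[
\|\Pi_{n,S}^{(j)}\|_2\le e\sqrt n\prod_{l=1}^SC_2^{3/2}\Bigl(\frac{1+na_l}{1+n'a_l}\Bigr)^{1/4}\le e^{K_0(u+S)}
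\]
for all large $n$, with $K_0$ absolute. Apply Lemma~\ref{lem:moment} with $p=1$ and $s=2$ to each half, and add the two resulting measures. This gives the subsample version of GP3*, with $K(\cdot)$ independent of $p^\star$, $\beta$ and $c$. Theorem~\ref{thm:iid} completes the proof.

\subsection{Proof of Proposition~\ref{prop:plugin}}

We use the central limit theorem in total variation, due to Prokhorov in one dimension; see \citet{bally} for $\RR^d$. It states that if iid square-integrable vectors have a partial sum whose law has a nonzero absolutely continuous part, then their centered and scaled sums converge in total variation to a nondegenerate normal law.

Choose $k\ge2$ with $\gamma=1-1/k>\alpha$. Split the sample into $k$ nearly equal folds, of sizes $n_j$, and let $I_j$ be the complement of fold $j$. Put
\[
Y_j=n_j^{-1/2}\sum_{i\notin I_j}\{\phi(X_i)-m\},\qquad Y=\sqrt n\,(T-m)=\sum_j(n_j/n)^{1/2}Y_j .
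\]
There are sets $U_{n,j}$ with $\prob(Y_j\in U_{n,j})\to1$ on which the law of $Y_j$ has a density bounded by a fixed constant. To obtain them, discard a null set carrying the singular part, and the set where the density exceeds twice the maximum of the limiting density. Let $r_n=u^{1/(2d)}$ and
\[
G_n=\{\|Y\|\le r_n,\ Y_j\in U_{n,j}\text{ for all }j\}.
\]
Then $\prob(G_n)\to1$. Given the observations $X_{I_j}$, the vector $Y$ is a translate of $(n_j/n)^{1/2}Y_j$. Hence, for a constant $b$ and every measurable $\Psi\ge0$,
\begin{equation}
\label{eq:decouple}
\E\{1_{G_n}\Psi(X_{I_j},T)\mid X_{I_j}\}\le b\int_{\|y\|\le r_n}\Psi(X_{I_j},m+n^{-1/2}y)\,dy .
\end{equation}
In particular,
\[
(1_{G_n}\Pi_{n,T})^{(j)}\le Q_n:=b\int_{\|y\|\le r_n}\Pi_{n,m+y/\sqrt n}\,dy,
\]
and $Q_n$ has mass $O(u^{1/2})$. So the subsample version of GP2* holds for every exponent, with zero excess.

It remains to check LP2*. Note that $r_n/\sqrt n\le\eps_n$ once $u\ge1$. For $\|t-m\|\le\eps_n$, let $\bar\Pi_t$ be $\Pi_{n,t}$ conditioned on $\mathcal B_n$, and put
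\[
\xi_j(t)=\int\log R_j\,d\bar\Pi_t ,
\]
with the value $-\infty$ if the integral is not absolutely convergent. For fixed $t$, this is almost surely a sum of at most $n$ iid terms, each with mean at least $-\eps_n^2$ and second moment at most $\eps_n^2$. Chebyshev's inequality gives $\prob\{\xi_j(t)<-2u\}\le1/u$. Since $\xi_j(t)$ depends only on $X_{I_j}$, \eqref{eq:decouple} yields
\[
\prob\bigl(G_n\cap\{\xi_j(T)<-2u\}\bigr)=O(u^{-1/2}).
\]
Finally, $\log R_n=(k-1)^{-1}\sum_j\log R_j$. By Jensen's inequality, with probability tending to one,
\[
D_n\ge\Pi_{n,T}(\mathcal B_n)\exp\Bigl\{\frac\alpha{k-1}\sum_j\xi_j(T)\Bigr\}\ge e^{-(C+2)u},
\]
because $\alpha k/(k-1)<1$. Theorem~\ref{thm:iid} now applies.

\end{document}
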